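# A log log Gap in the Strong Convergence of Occupational Measure Sets of Deterministic Control Systems in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a viable deterministic discrete time system with compact state and control sets and a free initial state, the closed convex hulls of the finite horizon and discounted occupational measures are known to converge weakly\* to the feasible set of a linear program. We determine the orders at which they can converge in total variation, that is, uniformly over continuous costs bounded by one. The error at horizon $S$ is $O(1/S)$ exactly when the system satisfies a uniform reachability condition. For every other system it is at least of order $(\log\log S)/S$. We construct a system with exactly this order and show that no further gaps exist. The same holds with discounting. If the number of admissible controls at each state is uniformly bounded, the sharp threshold is $(\log S)/S$.

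## 1. Introduction

The linear programming (LP) approach to long run average optimal control replaces occupational measures of trajectories by measures satisfying a linear balance equation. It was justified for deterministic systems by Gaitsgory and Quincampoix [8] in continuous time and by Gaitsgory, Parkinson and Shvartsman [7] in discrete time. Non-ergodic and stochastic versions were developed in [3], [4] and [9]. These works treat convergence of measures in the weak\* topology, which corresponds to fixing the cost before passing to the limit. We ask how far the limit theorems of [7] can be strengthened if one error bound is to serve all costs.

As in [7], consider the system
$$
y(t+1)=f(y(t),u(t)),\qquad y(t)\in Y,\qquad u(t)\in U(y(t)),\qquad t=0,1,\dots \tag{1}
$$
The set $Y\subset\mathbb R^m$ is nonempty and compact, $U(\cdot)$ is upper semicontinuous with compact values in a compact metric space $U_0$, and $f$ is continuous. Put
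$$
A(y):=\{u\in U(y)\mid f(y,u)\in Y\},\qquad G:=\{(y,u)\mid y\in Y,\ u\in A(y)\}.
$$
The set $G$ is compact. **Throughout the paper we assume that $A(y)\ne\emptyset$ for all $y\in Y$** (the viability assumption A2 of [7]). A *process* is a finite or infinite solution of (1), and its *length* is its number of steps.

For $g\in C(G)$, let $V(S,y)$ and $V_\alpha(y)$ be the minima of $\sum_{t=0}^{S-1}g(y(t),u(t))$ and $\sum_{t=0}^\infty\alpha^tg(y(t),u(t))$ over processes starting at $y$, where $0<\alpha<1$. Let
$$
J(S):=\frac1S\min_{y\in Y}V(S,y),\qquad J_\alpha:=(1-\alpha)\min_{y\in Y}V_\alpha(y).
$$
The associated LP problem is
$$
g^*:=\min_{\gamma\in W}\int_G g\,d\gamma,\qquad
W:=\Big\{\gamma\in\mathcal P(G)\ \Big|\ \int_G\big(\varphi(f(y,u))-\varphi(y)\big)\,d\gamma=0\ \ \forall\varphi\in C(Y)\Big\}, \tag{2}
$$
where $\mathcal P(G)$ is the set of probability measures on $G$. Theorem 5.1 of [7] states that
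$$
\lim_{S\to\infty}J(S)=\lim_{\alpha\uparrow1}J_\alpha=g^*. \tag{3}
$$
It is also proved in [7] that the closed convex hulls of the corresponding sets of occupational measures converge to $W$ in the Hausdorff distance induced by a weak\* metric. We study
$$
\Delta(S):=\sup_{\|g\|_\infty\le1}|g^*-J(S)|,\qquad \Delta_\alpha:=\sup_{\|g\|_\infty\le1}|g^*-J_\alpha|. \tag{4}
$$
These are the same Hausdorff distances taken in the total variation norm. The worst cost in (4) may depend on $S$ or $\alpha$.

Call two states equivalent if each is reachable from the other in zero or more steps, and call the equivalence classes simply *classes*. The relevant property of the system is the following.

**Condition C.** *There is a positive integer $N$ such that*

**C1.** *whenever $y'$ is reachable from $y$, it is reachable in at most $N$ steps;*

**C2.** *no process meets more than $N$ classes.*

Finite systems and systems that are exactly controllable in bounded time satisfy Condition C. Under this condition,
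$$
\Delta(S)\le\frac{2N(N+1)}S,\qquad \Delta_\alpha\le 2N(N+1)(1-\alpha). \tag{5}
$$
Our main result is that **every** system violating Condition C satisfies
$$
\liminf_{S\to\infty}\frac{S\,\Delta(S)}{\log\log S}\ge\frac14,\qquad
\liminf_{\alpha\uparrow1}\frac{\Delta_\alpha}{(1-\alpha)\log\log\frac1{1-\alpha}}\ge\frac14. \tag{6}
$$
All logarithms are to base 2.

The order in (6) is optimal. More generally, let $\omega$ be any positive, nondecreasing, subadditive sequence with $\liminf\omega(S)/\log\log S>0$. We construct a system for which
$$
\Delta(S)\asymp\frac{\omega(S)}S,\qquad \Delta_\alpha\asymp(1-\alpha)\,\omega\Big(\Big\lfloor\frac1{1-\alpha}\Big\rfloor\Big). \tag{7}
$$
Here $\asymp$ means that the ratio stays between two positive constants for large $S$, or for $\alpha$ near 1. Conversely, every system violating Condition C satisfies (7) for some such $\omega$. We do not determine the best constant in (6).

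Estimates like (5) are classical. See [10] for the role of the diameter of a finite Markov decision process, [11] for optimal $O(1/S)$ estimates in finite multichain models, and [5] for vanishing discount estimates with a fixed cost. The idea of deducing reachability properties from convergence for all costs appears in Arisawa [2], in a qualitative form and in continuous time.

The closest precedent for a gap in the rates is the uniform ergodic theorem of Lin [12]. It implies that if the Cesàro means of a power bounded linear operator converge in norm, then they do so at the rate $O(1/S)$. The same dichotomy holds for (1) when there is no choice of control (Theorem 5.5). Relations (6) and (7) show that control destroys it, while leaving a doubly logarithmic gap. To our knowledge, neither these relations nor the necessity of Condition C for the rate $O(1/S)$ have been established before.

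Three ideas in the proofs come from elsewhere. Our return paths are paths in a residual network [6]. The examples adapt the square root recursion of van Emde Boas [14] and the prefix and suffix decomposition used for range queries in [1] and [15]. The induction in Lemma 4.2 is in the spirit of round elimination [13].

Section 2 introduces return paths, and Section 3 uses them to estimate the errors (4). Section 4 proves (5) and (6) and gives a consequence for the dual of (2). Section 5 constructs the examples and treats boundedly many controls. Two combinatorial lemmas are proved in Section 6.

## 2. Preliminaries

For a process $P=(y(\cdot),u(\cdot))$ of length at least $s$, let
$$
m_{P,s}:=\sum_{t=0}^{s-1}\delta_{(y(t),u(t))}.
$$
Its occupational measure at horizon $S$ and, if $P$ is infinite, its discounted occupational measure are
$$
\gamma_{P,S}:=\frac1S\,m_{P,S},\qquad
\gamma_P^\alpha:=(1-\alpha)\sum_{t\ge0}\alpha^t\delta_{(y(t),u(t))}=(1-\alpha)\sum_{s\ge1}\pi_s\,m_{P,s}, \tag{8}
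$$
where $\pi_s:=(1-\alpha)\alpha^{s-1}$. Let $\Gamma(S)$ and $\Gamma_\alpha$ be the sets of all these measures, over all initial states.

We write $\overline{\rm co}$ for the weak\* closed convex hull, $\|\cdot\|$ for the total variation norm (the norm dual to that of $C(G)$), and $\operatorname{dist}$ for the distance in this norm.

**Proposition 2.1.** *The number $\Delta(S)$ is the Hausdorff distance in total variation between $\overline{\rm co}\,\Gamma(S)$ and $W$, and*
$$
\Delta(S)=\sup_{\gamma\in\Gamma(S)}\operatorname{dist}(\gamma,W).
$$
*The same holds for $\Delta_\alpha$ and $\Gamma_\alpha$. Moreover, $\Delta_\alpha\ge\limsup_{S\to\infty}\Delta(S)$ for every $\alpha$.*

**Proof.** Cutting a process of length $kS$ into $k$ parts gives $J(kS)\ge J(S)$. Hence $J(S)\le g^*$ by (3). The dynamic programming principle gives
$$
g(y,u)+V_\alpha(f(y,u))-V_\alpha(y)\ge(1-\alpha)V_\alpha(f(y,u))\ge J_\alpha\quad\text{on }G.
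$$
Summing along a process, we obtain
$$
J(S)\ge J_\alpha-\frac{2\|g\|_\infty}{(1-\alpha)S}.
$$
This implies both $J_\alpha\le g^*$ and the last assertion.

Let $B$ be the closed unit ball of measures. If $K,K'$ are nonempty, convex and weak\* compact, then so is $K'+\varepsilon B$. By the separation theorem, $K\subset K'+\varepsilon B$ if and only if
$$
\min_{\gamma\in K'}\int g\,d\gamma-\min_{\gamma\in K}\int g\,d\gamma\le\varepsilon\quad\text{whenever }\|g\|_\infty\le1.
$$
Thus $W\subset\overline{\rm co}\,\Gamma(S)$, and $\Delta(S)$ is the least $\varepsilon$ with $\overline{\rm co}\,\Gamma(S)\subset W+\varepsilon B$. This last inclusion is equivalent to $\Gamma(S)\subset W+\varepsilon B$. The discounted case is identical. $\Box$

Given a process $P$, a *$P$-path* is a sequence of steps of the following two kinds:

- a *forward step* goes from any $y\in Y$ to $f(y,u)$, where $u\in A(y)$;
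- a *backward step* goes from $y(t+1)$ to $y(t)$, reversing a step of $P$.

Let $d_P(y,y')$ be the least length of a $P$-path from $y$ to $y'$, or $\infty$ if there is none. If $P$ has finite length $s$, a $P$-path from $y(s)$ to $y(0)$ is a *return path*. Define
$$
r(P):=d_P(y(s),y(0)),\qquad R(S):=\max\{r(P)\mid P\text{ has length at most }S\}.
$$

**Proposition 2.2.**

*(i) The sequence $R$ is nondecreasing and subadditive, and $R(S)\le S$.*

*(ii) If a finite process $P$ meets $l+1$ classes, then $r(P)\ge l$.*

*(iii) Under Condition C, $R(S)\le N(N+1)$ for all $S$.*

*(iv) If C1 holds with some $N$ but Condition C fails, then $R(S)\ge\lfloor S/N\rfloor$.*

**Proof.** (i) A process can be retraced by backward steps, and return paths of consecutive parts of a process can be concatenated.

(ii) Let $C_0,\dots,C_l$ be the classes met, in order. Let $\iota(y)$ be the largest $i$ such that $y$ is reachable from $C_i$, or $-1$ if there is none. Then $\iota=i$ on $C_i$. A forward step does not decrease $\iota$, and a backward step decreases it by at most one.

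(iii) Treat the classes met by $P$ in reverse order. In each of them, go from the last state visited to the first in at most $N$ forward steps. Then pass to the preceding class by one backward step.

(iv) For every $l$ there are $l+1$ states in distinct classes, each reachable from the preceding one. By C1 they lie on a process of length at most $lN$. Apply (ii). $\Box$

## 3. Occupational Measures and Return Paths

A finite nonnegative measure on $G$ is called *balanced* if its images under $(y,u)\mapsto y$ and under $f$ coincide. Thus $W$ is the set of balanced probability measures. If $\gamma\in\mathcal P(G)$ and $c$ is balanced, then
$$
\operatorname{dist}(\gamma,W)\le2\|\gamma-c\|. \tag{9}
$$
For $c=0$ this is trivial. Otherwise, normalizing $c$ moves it by $|c(G)-1|\le\|\gamma-c\|$.

**Lemma 3.1.** *For a process $P$ of length $s$ there is a finitely supported, integer valued, balanced measure $c$ with $\|c-m_{P,s}\|\le r(P)$.*

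**Proof.** Take a shortest return path. For each forward step, add to $m_{P,s}$ a unit mass at the pair $(y,u)$ used. For each backward step, subtract the unit mass of the step being reversed. The path repeats no state, so no step of $P$ is reversed twice, and the result is nonnegative. It is balanced because the path leads from $y(s)$ to $y(0)$. $\Box$

**Lemma 3.2.** *Let $P$ be a process visiting finitely many states. If its length is at least $S$, then*
$$
\operatorname{dist}(\gamma_{P,S},W)\ge\frac1S\,d_P(y(S),y(0)).
$$
*If it is infinite, then*
$$
\operatorname{dist}(\gamma^\alpha_P,W)\ge(1-\alpha)\sum_{s\ge1}\pi_s\,d_P(y(s),y(0)).
$$

**Proof.** The sets $B_k:=\{y\mid d_P(y,y(0))\le k\}$ are compact by induction. Indeed, $B_{k+1}$ is the union of $B_k$, the projection of $G\cap f^{-1}(B_k)$, and a finite set. Therefore
$$
\varphi(y):=\min\Big\{d_P(y,y(0)),\ \max_t d_P(y(t),y(0))\Big\}
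$$
is bounded and Borel.

Put $h(y,u):=\varphi(f(y,u))-\varphi(y)$. Forward steps show that $h\ge-1$ on $G$. Backward steps show that $h\le1$ at the pairs used by $P$. Hence $\bar h:=\min\{h,1\}$ satisfies $|\bar h|\le1$, and
$$
\int\bar h\,d\gamma\le\int h\,d\gamma=0\quad\forall\gamma\in W,\qquad
\int\bar h\,dm_{P,s}=d_P(y(s),y(0)).
$$
Both assertions follow from (8). $\Box$

**Proposition 3.3.** *There is a constant $b\ge0$, depending on the system, such that for all $S$ and $\alpha$*
$$
R(S)-b\le S\Delta(S)\le2R(S), \tag{10}
$$
$$
\alpha^{S-1}(R(S)-b)\le\frac{\Delta_\alpha}{1-\alpha}\le2\sum_{s\ge1}\pi_sR(s). \tag{11}
$$
*If $R$ is unbounded, then (7) holds with $\omega=R$.*

**Proof.** The upper bounds follow from Proposition 2.1, Lemma 3.1, (8) and (9). For the lower bounds there are two cases.

*Case 1: $R(S)=S$ for all $S$.* A process attaining $R(S)$ then has length exactly $S$. Lemma 3.2 gives $\Delta(S)\ge1$, and Proposition 2.1 gives $\Delta_\alpha\ge1$. Since $S\alpha^{S-1}\le1/(1-\alpha)$, we can take $b=0$.

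*Case 2: $R(s_0)<s_0$ for some $s_0$.* Put $b:=3s_0$. Take any process $Q$ of length $s_0$ and the measure $c$ given by Lemma 3.1. Since $\|c-m_{Q,s_0}\|<s_0$, this measure has mass less than $2s_0$ and charges a pair used by $Q$. An integer valued balanced measure with finite support decomposes into cycles. So that pair lies on a cycle of length less than $2s_0$. Following $Q$ up to this cycle and then repeating the cycle, we see that
$$
\text{from every state there is an infinite process visiting at most } b \text{ states.} \tag{12}
$$

Now let $P$ have length $s\le S$ and satisfy $r(P)=R(S)$. Extend it to an infinite process $P'$ by applying (12) at $y(s)$. Every point of $Z:=\{y(t)\mid t\ge s\}$ is reachable from $y(s)$ in at most $b$ steps.

Consider a $P'$-path from a point of $Z$ to $y(0)$. After its last visit to $Z$ it reverses no step of the extension, so that part is a $P$-path. Preceding that part by at most $b$ forward steps gives a return path of $P$. Hence
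$$
d_{P'}(y(t),y(0))\ge R(S)-b\quad\text{for all }t\ge S.
$$
Since $\sum_{t\ge S}\pi_t=\alpha^{S-1}$, Lemma 3.2 yields both lower bounds.

For the last assertion, take $S=\lfloor1/(1-\alpha)\rfloor$ in (11). Then $\alpha^{S-1}\ge1/e$. Also $R(s)\le(1+s/S)R(S)$ by Proposition 2.2(i), so $\sum_s\pi_sR(s)\le3R(S)$. $\Box$

## 4. Validity of (5) and (6)

**Theorem 4.1.** *If Condition C holds, then (5) is valid. If it fails, then (6) is valid, and (7) holds with the nondecreasing subadditive sequence $\omega=R$, which satisfies*
$$
\liminf_{S\to\infty}\frac{R(S)}{\log\log S}\ge\frac14. \tag{13}
$$

The idea of the proof is as follows. If every segment of a long time-optimal trajectory has a short return path, then the system has many ways of jumping back along that trajectory. We show that some of these jumps combine into a process which has no short return path.

Let $X\subset\mathbb R$ be finite and let $\mathcal I$ be a family of intervals. Say that $\mathcal I$ *$q$-covers* $X$ if every nonempty set of consecutive points of $X$ equals a union of at most $q$ sets $I\cap X$ with $I\in\mathcal I$.

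A *staircase of length $k$* consists of intervals $I_1,\dots,I_k\in\mathcal I$ and points
$$
x_1>x_1'>x_2>x_2'>\dots>x_k>x_k'
$$
of $X$ with the following properties:

- $x_i\in I_j$ if and only if $i=j$;
- $x_i'\in I_i$ for all $i$, and $x_i'\in I_{i+1}$ for $i<k$.

The next lemma is proved in the Appendix.

**Lemma 4.2.** *Let $q,k\ge0$ be integers. If $\mathcal I$ $q$-covers $X$ and $|X|\ge2^{2^{q+k}}-1$, then there is a staircase of length $k$.*

**Proposition 4.3.** *Let $q$ be a positive integer and $S_q:=2^{2^{4q+2}}$. If $R(S_q)\le q$, then C1 holds with $N=S_q$.*

**Proof.** Put
$$
k:=3q+1,\qquad n:=2^{2^{4q+1}}-1,\qquad T:=n(q+1).
$$
Since $k(q+1)\le n+1$, we have
$$
k(q+T)\le k(q+1)(n+1)\le(n+1)^2=S_q. \tag{14}
$$
Suppose the conclusion is false. Then there is a time-optimal trajectory $z_0,\dots,z_T$. Let $\lambda(y)$ be the least time in which $y$ can be reached from $z_0$. Then $\lambda(z_i)=i$, and a forward step increases $\lambda$ by at most one. All states used below are reachable from $z_0$.

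Let $\mathcal I$ consist of the intervals $[i,j]$, with integers $0\le i<j\le T$, such that either $j=i+1$ or $z_i$ is reachable from $z_j$ in at most $q$ steps. Let
$$
X:=\{l(q+1)+\tfrac12\mid 0\le l<n\}.
$$

*Step 1: $\mathcal I$ $q$-covers $X$.* Fix $0\le i<j\le T$. The process $z_i,\dots,z_j$ has a return path of length at most $q$. Let $j=c_0,c_1,\dots,c_l=i$, with $l\le q$, be the indices of the successive visits of this path to $\{z_i,\dots,z_j\}$.

Between two successive visits the path makes either a single backward step or only forward steps. Thus $[c_{h+1},c_h]\in\mathcal I$ whenever $c_{h+1}<c_h$. The union of these intervals is exactly $[i,j]$. Every set of consecutive points of $X$ has the form $X\cap[i,j]$, so the claim follows.

*Step 2: construction of a process.* Lemma 4.2 gives a staircase of length $k$, with intervals $I_l=[i_l,j_l]$. Each $I_l$ contains two points of $X$, so it is not a unit interval. There is therefore a process $Q_l$ of length at most $q$ from $z_{j_l}$ to $z_{i_l}$. Along it,
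$$
i_l-q\le\lambda\le j_l+q. \tag{15}
$$
For $l<k$ we have $i_l<x_l'<j_{l+1}$. So the end of $Q_l$ can be joined to the start of $Q_{l+1}$ by following the time-optimal trajectory. This gives a process $P$ from $z_{j_1}$ to $z_{i_k}$. Its length is at most $S_q$ by (14).

*Step 3: $r(P)>q$.* Let $\Phi(y)$ be the number of indices $l$ with $x_l<\lambda(y)$. Then $\Phi(z_{i_k})=0$ and $\Phi(z_{j_1})=k$.

A forward step increases $\Phi$ by at most one. Reversing a step of the time-optimal trajectory does not increase it. Reversing a step of $Q_l$ increases it by at most three. Indeed, $I_l$ contains exactly one of $x_1,\dots,x_k$, and the interval in (15) contains at most two points of $X$ outside $I_l$.

Hence $r(P)\ge k/3>q$, which contradicts $R(S_q)\le q$. $\Box$

**Proof of Theorem 4.1.** Under Condition C, (5) follows from Proposition 2.2(iii), (10) and (11).

Suppose Condition C fails. If C1 holds for some $N$, then (13) follows from Proposition 2.2(iv). Otherwise Proposition 4.3 gives $R(S_q)\ge q+1$ for all $q$. For $S_q\le S<S_{q+1}$ we obtain
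$$
R(S)\ge q+1>\tfrac14\log\log S-\tfrac12,
$$
so (13) holds again.

The first inequality in (6) now follows from (10). The second follows from (11) with $S=\lceil(1-\alpha)^{-1/2}\rceil$, for which $\alpha^{S-1}\to1$ and $\log\log S\sim\log\log\frac1{1-\alpha}$. Finally, (7) follows from Proposition 3.3. $\Box$

**Corollary 4.4.** *If $q$ is a positive integer and $\Delta(S)\le q/S$ for all $S$, then Condition C holds with $N=2^{2^{4q+2}}$.*

**Proof.** By Lemma 3.2, $r(P)\le q$ for every finite process. Apply Propositions 4.3 and 2.2(ii). $\Box$

The theorem also characterizes the systems for which the inequality dual to (2) has uniformly bounded solutions.

**Corollary 4.5.** *Condition C holds if and only if there is a constant $K$ with the following property. For every $g\in C(G)$ there is a Borel function $\psi$ on $Y$ such that $|\psi|\le K\|g\|_\infty$ and*
$$
g(y,u)+\psi(f(y,u))-\psi(y)\ge g^*\quad\text{on }G. \tag{16}
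$$

**Proof.** Under Condition C, put $\psi(y):=\inf_{S\ge0}\{V(S,y)-Sg^*\}$, where $V(0,\cdot)=0$. This function is Borel, since each $V(S,\cdot)$ is lower semicontinuous [7, Proposition 2.3]. By (5),
$$
-2N(N+1)\|g\|_\infty\le\psi\le0.
$$
The inequality $g(y,u)+V(S,f(y,u))\ge V(S+1,y)$ gives (16).

Conversely, summing (16) along a process gives $\Delta(S)\le2K/S$, and Corollary 4.4 applies. $\Box$

## 5. Validity of (7)

**Theorem 5.1.** *Let $\omega$ be a positive, nondecreasing, subadditive sequence with $\liminf\omega(S)/\log\log S>0$. Then (7) holds for some system (1) in which $Y\subset[0,1]$ is countable and compact, $f(y,u)=u$, and $U(\cdot)$ is continuous with finite values. In particular, taking $\omega(S)=\log\log(S+3)$ gives a system with*
$$
\Delta(S)\asymp\frac{\log\log S}S,\qquad\Delta_\alpha\asymp(1-\alpha)\log\log\frac1{1-\alpha}.
$$

We first reduce the construction to finite directed graphs. Let $D_1,D_2,\dots$ be such graphs, in which every vertex has a successor. Place the vertices of $D_n$ at distinct points of $(2^{-n},2^{1-n}]$, and let $Y$ consist of all these points and $0$. Set
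$$
f(y,u):=u,\qquad U(0):=\{0\},\qquad U(y):=\{\text{successors of }y\}\quad(y\ne0). \tag{17}
$$
The set $Y$ is compact, with $0$ as its only accumulation point, and $U(\cdot)$ is continuous. The processes are the walks in the graphs $D_n$ and the constant process at $0$.

The recursion below requires a special kind of return path. Call a return path *alternating* if no two of its forward steps are adjacent. Let $\beta(P)$ be the least number of backward steps in an alternating return path of the walk $P$. Then
$$
r(P)\le2\beta(P)+1,\qquad \beta(P_1eP_2)\le\beta(P_1)+\beta(P_2)+1, \tag{18}
$$
where $P_1eP_2$ is the walk $P_1$, followed by an edge $e$, followed by the walk $P_2$. Walks of length zero are allowed.

A *ladder* is a directed graph on $\{0,\dots,n-1\}$, $n\ge2$, that contains all edges $i\to i+1$ and the edge $n-1\to0$, and whose other edges all go from larger to smaller vertices. Going from its first vertex to its last takes at least $n-1$ steps.

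A walk in a ladder is *anchored* if it starts at the first vertex or ends at the last one. For a ladder $H$, let $\beta(H)$ be the supremum of $\beta(P)$ over all walks, and let $a(H)$ be the supremum over anchored walks. We use three operations, each of which produces a ladder.

- $H^+$ is obtained from $H$ by adding all edges into the first vertex and all edges out of the last vertex, except loops.
- $H[L]$ is obtained by replacing each vertex of $H$ with a copy of $L$, called a *block*. Each edge $i\to j$ of $H$ becomes an *outer edge* from the last vertex of block $i$ to the first vertex of block $j$. Vertices are ordered lexicographically. This operation is associative.
- $\langle K_1,\dots,K_l\rangle$ is obtained by placing the ladders $K_1,\dots,K_l$ and one new vertex in series, and adding an edge from the new vertex to the first vertex of $K_1$. Here *in series* means that an edge joins the last vertex of each part to the first vertex of the next.

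The following estimates are proved in the Appendix.

**Lemma 5.2.** *For any ladders the following hold.*

*(i) $a(H^+)=0$ and $\beta(H^+)\le\beta(H)+2$.*

*(ii) $a(H[L])\le a(H)+a(L)+1$ and $\beta(H[L])\le\max\{\beta(L),\ \beta(H)+2a(L)+2\}$.*

*(iii) If $K=\langle K_1,\dots,K_l\rangle$, then*
$$
a(K)\le\max_i a(K_i)+l+1,\qquad \beta(K)\le\max\Big\{\max_i\beta(K_i),\ 2\max_i a(K_i)+l+1\Big\}.
$$

**Proposition 5.3.** *For every integer $p\ge1$ there is a ladder $L_p$ with $2^p$ vertices such that, for all $S\ge2$, every walk $P$ in $L_p$ of length at most $S$ satisfies*
$$
\beta(P)\le4\log\log S+9.
$$

**Proof.** Let $H_1=L_1$ be the cycle on two vertices. For $p\ge2$ define
$$
H_p:=H_{\lfloor p/2\rfloor}\big[H^+_{\lceil p/2\rceil}\big],\qquad
L_p:=H^+_{\lfloor p/2\rfloor}\big[L_{\lceil p/2\rceil}\big].
$$
Both ladders have $2^p$ vertices. Put $\ell(p):=\lceil\log p\rceil$, so that $\ell(\lfloor p/2\rfloor)\le\ell(\lceil p/2\rceil)=\ell(p)-1$ for $p\ge2$. Since $\beta(H_1)=0$, induction and Lemma 5.2(i),(ii) give, in turn,
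$$
\beta(H_p)\le2\ell(p),\qquad a(L_p)\le\ell(p),\qquad\beta(L_p)\le4\ell(p). \tag{19}
$$
If $p\le2\log S$, then $\ell(p)\le\log\log S+2$ and the assertion follows.

Otherwise, repeatedly replace $p$ by $\lceil p/2\rceil$ until reaching the first value $p'\le2\log S$. Then $p'>\log S$. By associativity, $L_p=H[L_{p'}]$ for some ladder $H$.

Between two outer edges of this decomposition, a walk must cross a block from its first vertex to its last. A walk with two outer edges therefore has length at least $2^{p'}+1>S$. So $P$ either is a walk in one block or consists of two anchored walks in blocks joined by one edge. By (18) and (19),
$$
\beta(P)\le\max\{4\ell(p'),\,2\ell(p')+1\}\le4\log\log S+9.\qquad\Box
$$

**Proof of Theorem 5.1.** Normalize $\omega(1)=1$, so that $1\le\omega(n)\le n$. For each $n$ put $k:=\lceil\omega(n)\rceil$, and let $p$ be the least positive integer with $2^p\ge n/k$. Then $2^p\le2n/k$. Let $D_n$ consist of $k+1$ copies of $L_p$ in series, and form the system (17).

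The graph $D_n$ has a walk of length $(k-1)2^p+1\le2n$ that meets $k+1$ classes. By Proposition 2.2(i),(ii),
$$
2R(n)\ge R(2n)\ge\omega(n).
$$

For the reverse estimate, let $S\ge2$ and let $P$ be a walk in $D_n$ of length at most $S$. Suppose it uses $l$ of the edges joining the copies. Then $l\le k$ and $(l-1)2^p\le S$, so
$$
l\le1+2\omega(n)\min\{1,S/n\}\le1+4\omega(S).
$$
The last inequality uses monotonicity when $S\ge n$, and $\omega(n)\le\lceil n/S\rceil\omega(S)$ when $S<n$.

Cut $P$ at these $l$ edges. Each interior piece goes from the first to the last vertex of a ladder, and hence has $\beta=0$. Proposition 5.3 applies to the end pieces. By (18),
$$
\beta(P)\le1+4\omega(S)+2(4\log\log S+9),
$$
uniformly in $n$. Thus $R(S)\asymp\omega(S)$, and Proposition 3.3 gives (7). $\Box$

**Remark 5.4.** The double exponential in Corollary 4.4 is unavoidable even for finite systems with a single class. In the ladder $H_{2^j}$, going from the first vertex to the last takes $2^{2^j}-1$ steps. Nevertheless, (10), (18) and (19) give $\Delta(S)\le(8j+2)/S$ for all $S$.

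The example attaining the order $(\log\log S)/S$ has states with arbitrarily many admissible controls. The next theorem shows that this is necessary.

**Theorem 5.5.** *Suppose that $|A(y)|\le d$ for all $y\in Y$ and that Condition C fails. Then*
$$
\liminf_{S\to\infty}\frac{S\Delta(S)}{\log S}\ge\frac1{\log(d+2)}.
$$
*If $d=1$, then $\Delta(S)\ge1$ for all $S$. For $d=3$ there is a system with $\Delta(S)\asymp(\log S)/S$.*

**Proof.** By Proposition 2.2(iv) and (10), it suffices to prove the first assertion when time-optimal trajectories of every length exist. Let $P=(z_0,\dots,z_S)$ be one. Its $S+1$ states are distinct, and each is the end of a $P$-path from $z_S$ of length at most $R(S)$. At any state such a path has at most $d+2$ options: a forward step, a backward step, or stopping. Hence $S+1\le(d+2)^{R(S)}$, and (10) applies.

If $d=1$, each state starts only one infinite process, so (12) would imply Condition C. Therefore Case 1 in the proof of Proposition 3.3 holds, and $\Delta(S)\ge1$.

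For the example, let $T_0=M_0$ be the cycle on two vertices, and define
$$
T_{p+1}:=\langle T_p,T_p\rangle,\qquad M_k':=\langle M_k,M_{k-1},\dots,M_0\rangle,\qquad M_{k+1}:=T_{2^k}[M_k'].
$$
By induction, out-degrees in $T_p$ are at most two, and its last vertex has out-degree one. Likewise, out-degrees in $M_k$ are at most three, and its last vertex has out-degree at most two. The ladder $T_p$ has at least $2^p$ vertices, so $M_k$ has at least $2^{2^k}$.

Put $\kappa(H):=\max\{\beta(H),2a(H)\}$. Lemma 5.2 gives
$$
\kappa(H[L])\le\kappa(H)+\kappa(L)+2,\qquad \kappa(\langle K_1,\dots,K_l\rangle)\le\max_i\kappa(K_i)+2l+2.
$$
Hence $\kappa(T_p)\le6p$ and
$$
\kappa(M_{k+1})\le\max_{i\le k}\kappa(M_i)+6\cdot2^k+2k+6.
$$
It follows that $\beta(M_k)=O(2^k)$.

Let $P$ be a walk in $M_k$ of length at most $S$, where $S\ge2$. Take the least $j\ge0$ with $2^{2^j}\ge S$, so that $2^j\le2\log S$. If $k\le j$, then $\beta(P)=O(\log S)$ already.

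Suppose $k>j$, and let $E_j$ be $M_j'$ without the edge from its last vertex to its first. By induction on $k$, the vertices of $M_k$ split into copies of $E_j$ in such a way that every remaining edge goes from the last vertex of a copy to the first vertex of a copy. Since $E_j$ has more than $S$ vertices, $P$ uses at most one remaining edge. Cutting $P$ at that edge and at the series edges of the copies of $E_j$ gives
$$
\beta(P)\le1+2\Big(j+1+\sum_{i\le j}\beta(M_i)\Big)=O(\log S).
$$
Thus the system (17) with $D_n=M_n$ has $R(S)=O(\log S)$. It violates C1 for every $N$. By (10) and the first assertion, $\Delta(S)\asymp(\log S)/S$. $\Box$

## 6. Appendix

**Proof of Lemma 4.2.** We use induction on $q+k$. For $k=0$ the assertion is trivial. For $q=0$ it is vacuous, since a nonempty set cannot be $0$-covered.

Let $q,k\ge1$ and $n:=2^{2^{q+k-1}}-1$. Since $|X|\ge n(n+2)$, we can choose $n$ disjoint groups, each consisting of $n+2$ consecutive points of $X$. Call a point $x$ of a group $B$ *linked* if some $I\in\mathcal I$ contains $\min B$ and satisfies $\max(I\cap X)=x$.

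*Case 1: every group $B$ has a point $x_B$ that is not linked.* Let $X'$ be the set of the $n$ minima of the groups. We claim that $\mathcal I$ $(q-1)$-covers $X'$.

Take groups $B,B'$ with $\min B\le\min B'$, and write $X\cap[\min B,x_{B'}]$ as a union of at most $q$ sets $I\cap X$. One of these sets contains $x_{B'}$ and has it as its maximum. That set does not contain $\min B'$, because $x_{B'}$ is not linked. Since it consists of consecutive points of $X$, it misses $X'$ altogether.

The intersections of the other intervals with $X'$ therefore have union $X'\cap[\min B,\min B']$. This proves the claim, and the induction hypothesis gives a staircase of length $k$.

*Case 2: all points of some group $B$ are linked.* Let $w'<w$ be the two smallest points of $B$, and put
$$
X'':=B\setminus\{w',w\},\qquad\mathcal I'':=\{I\in\mathcal I\mid I\cap X\subset X''\}.
$$
Then $|X''|=n$ and $\mathcal I''$ $q$-covers $X''$. By induction there is a staircase $I_1,\dots,I_{k-1}$ in $\mathcal I''$ with points $x_i,x_i'\in X''$.

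Let $x:=x'_{k-1}$ if $k>1$, and $x:=w$ if $k=1$. Since $x$ is linked, there is $I_k\in\mathcal I$ containing $w'$ with $\max(I_k\cap X)=x$. Put $x_k:=w$ and $x_k':=w'$.

The interval $I_k$ contains $x$, $x_k$ and $x_k'$, but none of $x_1,\dots,x_{k-1}$. No earlier interval contains $x_k$, by the definition of $\mathcal I''$. We have obtained a staircase of length $k$. $\Box$

**Proof of Lemma 5.2.** (i) An anchored walk in $H^+$ can be closed by at most one forward step, so $a(H^+)=0$.

Take any walk in $H^+$. If it has an edge into the first vertex, cut it at the earliest such edge. The part after the cut is anchored. If the remaining part has an edge out of the last vertex, cut it at the latest such edge. The part before this second cut is anchored. What is left uses no added edge, so it is a walk in $H$. Now apply (18).

(ii) The outer edges of a walk $P$ in $H[L]$ define a walk $\bar P$ in $H$. We first show that
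$$
\beta(P)\le\beta(\bar P)\quad\text{if $P$ starts at the first vertex of a block and ends at the last vertex of a block.} \tag{20}
$$
Write an alternating return path of $\bar P$ as $F_0B_1F_1\cdots B_jF_j$. Here each $B_i$ is a backward step, and each $F_i$ is a forward step or is empty.

Replace a nonempty $F_i$ by the corresponding outer edge. Replace an empty $F_i$ by the edge from the last to the first vertex of the current block. In both cases the replacement goes from the last vertex of a block to the first vertex of a block. Replace each $B_i$ by the reversal of the corresponding outer edge of $P$, which goes from a first vertex to a last vertex. These steps fit together into an alternating return path of $P$ with $j$ backward steps. This proves (20).

A walk with no outer edge is a walk in one block. If it is anchored in $H[L]$, it is also anchored in that block. Both estimates hold for such walks.

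Any other walk can be cut at its first and last outer edges, which may coincide. The end pieces are anchored in their blocks. The middle piece, if present, satisfies (20). By (18), $\beta(P)\le\beta(H)+2a(L)+2$.

If such a walk starts at the first vertex of $H[L]$, cut it only at its last outer edge. The initial piece satisfies (20) with an anchored projection, and the final piece is anchored in its block. Hence $\beta(P)\le a(H)+a(L)+1$. For a walk ending at the last vertex, cut at the first outer edge instead.

(iii) Erasing closed subwalks preserves the endpoints of a walk, and a return path of the shortened walk is also one of the original. So we may assume that $P$ repeats no vertex. It then uses each of the $l+1$ added edges at most once. If it uses none, both estimates are immediate.

Otherwise, cut $P$ at the added edges. Each interior piece is the new vertex alone or goes from the first to the last vertex of some $K_i$, so it has $\beta=0$. Each end piece is the new vertex alone or is anchored in some $K_i$. If $P$ is anchored in $K$, then one of the end pieces also has $\beta=0$. Both estimates follow from (18). $\Box$
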